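# A Short Convergence Proof for Trust–Region Interior–Point Algorithms with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem of Dennis and Vicente for trust–region interior–point algorithms. For a continuously differentiable objective with a compact level set, bounded Hessian approximations, and suitably bounded scaling matrices, the scaled gradients tend to zero. The usual two–stage analysis is replaced by one observation: the objective, plus a multiple of the truncated distance to a nonstationary limit point, never increases. The result holds when rejected steps are measured in the trust–region norm, as in the original implementation. When they are measured in the Euclidean norm, it holds exactly for the runs that do not stall. Two examples show that neither this proviso nor a bound on the trust–region scaling, both absent from the original statement, can be omitted.

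**Keywords.** trust–region methods, interior–point algorithms, affine scaling, simple bounds, global convergence.

**AMS subject classification.** 49M37, 65K05, 90C30

## 1. Introduction.

This note concerns the problem

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & a\le x\le b,\end{array}\tag{1}
$$

where $-\infty\le a_i<b_i\le+\infty$ for $i=1,\dots,n$. Throughout, $f$ is a continuously differentiable function on the feasible set $\mathcal B\subset\mathbb R^n$.

Dennis and Vicente [5] introduced a family of trust–region interior–point (TRIP) algorithms for (1), based on the affine scaling of Coleman and Li [3]. Their main theorem [5, Theorem 4.1] asserts that the scaled gradients tend to zero. They estimate the Cauchy decrease in the manner of Powell [9], and refer to the proof of [3, Theorem 3.5] for the rest.

The standard argument behind such theorems has two stages. One first shows that a subsequence of the gradients tends to zero. Then, following Thomas [11], one selects blocks of iterations on which the gradient norm crosses between two thresholds, and sums the step lengths over each block. This is the route taken in [4, Section 6.4], and more recently by Antil [1, Theorem 4.6] and by Rieussec and Bastin [10, Theorems 2.4 and 3.2]. Manns [8] gives an analysis in metric spaces that does not explicitly need the first stage.

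The work closest to ours is that of Eisenstat and Walker [6] on nonlinear equations. They show that a nonstationary limit point would attract the whole sequence, and that the trust radii would then stay away from zero. We borrow this plan. Their proof of attraction, however, again sums over blocks of iterations. We replace it by an inequality for a single step. The underlying idea, that a decrease in the objective pays for the distance traveled, is familiar from the theorems of Caristi [2] and Ekeland [7].

This note makes three points:

1. One monotone quantity, the objective plus a truncated distance, removes the preliminary $\liminf$ theorem, the blocks of iterations, and all sums of steps or radii.
2. Evaluating the model at one explicit step, as is customary for gradient descent, removes the case analysis for the Cauchy step.
3. The theorem as printed in [5] needs two corrections. The matrices that shape the trust region must be bounded, and the printed rule for reducing the radius can stall. Neither correction restricts the two algorithms proposed in [5], in the form in which they were implemented there.

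To define the scaling, let $\ell_i(x)=x_i-a_i$ and $u_i(x)=b_i-x_i$, each replaced by $1$ when the corresponding bound is infinite. The diagonal matrix $D(x)$ has entries

$$
(D(x))_{ii}=\begin{cases}\ell_i(x)&\text{if }(\nabla f(x))_i\ge0,\\ u_i(x)&\text{if }(\nabla f(x))_i<0.\end{cases}
$$

Fix $p\ge\frac12$ and put $\hat g(x)=D(x)^p\nabla f(x)$. The zeros of $\hat g$ in $\mathcal B$ are the first–order Karush–Kuhn–Tucker points of (1). Although $D$ may jump, $\hat g$ is continuous, because

$$
(\hat g(x))_i=\ell_i(x)^p\max\{(\nabla f(x))_i,0\}+u_i(x)^p\min\{(\nabla f(x))_i,0\}.
$$

Sections 2 and 3 recall the trial steps and the algorithms. Section 4 states the boundedness and compactness assumptions and proves that $\hat g(x_k)\to0$ on every run that does not stall. The proof uses no result from the references. Section 5 contains the two examples. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces.

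## 2. The subproblem and its trial steps.

At an iterate $x_k$ with $a<x_k<b$, write $g_k=\nabla f(x_k)$, $D_k=D(x_k)$, and $\hat g_k=D_k^pg_k$. Given a Hessian approximation $H_k$, the subproblem is to reduce the model

$$
\Psi_k(s)=f(x_k)+g_k^Ts+\tfrac12s^TH_ks
$$

subject to

$$
\|S_k^{-1}s\|\le\delta_k,\qquad \sigma_k(a-x_k)\le s\le\sigma_k(b-x_k).\tag{2}
$$

Here $\delta_k>0$ is the trust radius, $S_k$ is nonsingular, and $\sigma_k\in[\sigma,1)$ for a fixed $\sigma\in(0,1)$.

A Cauchy step $c_k$ minimizes $\Psi_k$ among the multiples of $-D_k^{2p}g_k$ that satisfy (2). A trial step is any $s_k$ that satisfies (2) and

$$
pred(s_k):=\Psi_k(0)-\Psi_k(s_k)\ \ge\ \beta\,\bigl(\Psi_k(0)-\Psi_k(c_k)\bigr),\tag{3}
$$

where $\beta>0$ does not depend on $k$. If $\hat g_k\neq0$, then $-D_k^{2p}g_k$ is a descent direction, and its small multiples satisfy (2). In that case $pred(s_k)>0$ and $s_k\ne0$.

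## 3. TRIP algorithms.

A trial step is judged by $r_k=ared(s_k)/pred(s_k)$, where $ared(s_k)=f(x_k)-f(x_k+s_k)$. Two rules for the radius after a rejection appear in [5]:

$$
\delta_{k+1}=\alpha\|S_k^{-1}s_k\|,\tag{4}
$$

$$
\delta_{k+1}=\alpha\|s_k\|.\tag{5}
$$

Rule (4) is the one implemented in [5, Section 6], and rule (5) is the one printed in [5, Algorithm 3.1]. We treat them together.

**ALGORITHM 3.1 (TRIP algorithms of Dennis and Vicente).**

1. Fix $p\ge\frac12$, $\epsilon\ge0$, and $\sigma,\alpha,\eta\in(0,1)$. Start with $a<x_0<b$ and $\delta_0>0$.
2. For $k=0,1,2,\dots$
   - 2.1. Stop if $\|\hat g_k\|\le\epsilon$.
   - 2.2. Find a step $s_k$ satisfying (2) and (3).
   - 2.3. If $r_k\ge\eta$, accept the step: put $x_{k+1}=x_k+s_k$ and take any $\delta_{k+1}\ge\delta_k$. Otherwise reject it: put $x_{k+1}=x_k$ and apply the chosen rule, (4) or (5).

The two algorithms proposed in [5] take $S_k=D_k^p$ and $S_k=I$. For any choice, the values $f(x_k)$ are nonincreasing, so the iterates lie in

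$$
\mathcal L(x_0)=\{x\in\mathcal B: f(x)\le f(x_0)\}.
$$

We say that an infinite run *stalls* if only finitely many steps are accepted and yet $\inf_k\delta_k>0$. Under rule (4) this is impossible, since each rejection gives $\delta_{k+1}\le\alpha\delta_k$. Under rule (5) each rejection gives $\delta_{k+1}\le\alpha\|S_k\|\delta_k$, so stalling is impossible if $\alpha\sup_k\|S_k\|<1$.

## 4. Global convergence result.

Consider an infinite run of Algorithm 3.1 under the following assumption.

**(A)** *The set $\mathcal L(x_0)$ is compact, and the sequences $\{H_k\}$, $\{S_k^{-1}D_k^p\}$, and $\{S_k\}$ are bounded.*

By compactness, $\{g_k\}$ and $\{D_k\}$ are bounded. Since $2p-1\ge0$, there is a constant $M\ge1$ that bounds, for all $k$, each of

$$
\|H_k\|,\qquad\|S_k\|,\qquad\|D_k^pH_kD_k^p\|,\qquad\|S_k^{-1}D_k^{p}\hat g_k\|,\qquad\sigma^{-1}\|D_k^{2p-1}g_k\|.
$$

**LEMMA 4.1.** *Under (A), every trial step satisfies*

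$$
pred(s_k)\ge\frac{\beta}{2M}\,\|\hat g_k\|^2\min\{1,\delta_k\}.
$$

*Proof.* Let $t=\min\{1,\delta_k\}/M$ and $s=-tD_k^{2p}g_k=-tD_k^p\hat g_k$. The choice of $M$ gives $\|S_k^{-1}s\|\le\delta_k$ and $|s_i|\le\sigma(D_k)_{ii}$ for each component $s_i$. A nonzero $s_i$ points toward a bound that is either infinite or at distance $(D_k)_{ii}$. Thus $s$ satisfies (2), and

$$
\Psi_k(0)-\Psi_k(c_k)\ \ge\ \Psi_k(0)-\Psi_k(s)\ \ge\ t\|\hat g_k\|^2-\tfrac12Mt^2\|\hat g_k\|^2\ \ge\ \tfrac12t\|\hat g_k\|^2.
$$

Now apply (3). □

**THEOREM 4.1.** *Let $f$ be continuously differentiable on $\mathcal B$, and let an infinite run of Algorithm 3.1 satisfy (A). Unless the run stalls,*

$$
\lim_k\|D_k^pg_k\|=0.\tag{6}
$$

*In particular, (6) always holds under rule (4), and it holds under rule (5) if $\alpha\sup_k\|S_k\|<1$.*

*Proof.* Suppose that (6) fails. We show that the run stalls.

By compactness and the continuity of $\hat g$, the iterates have a limit point $x_*$ with $\hat g(x_*)\ne0$. Choose $\rho\in(0,1]$ so that $\|\hat g\|$ is bounded away from zero within distance $\rho$ of $x_*$. By Lemma 4.1 and $\|s_k\|\le M\delta_k$, there is $\kappa>0$ such that

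$$
pred(s_k)\ \ge\ \kappa\min\{\rho,M\delta_k\}\ \ge\ \kappa\min\{\rho,\|s_k\|\}\qquad\text{whenever }\|x_k-x_*\|<\rho.\tag{7}
$$

Define

$$
d(x)=\min\{\rho,\|x-x_*\|\},\qquad \Phi(x)=f(x)+\eta\kappa\,d(x).
$$

Then $\Phi(x_{k+1})\le\Phi(x_k)$ for every $k$. Indeed, if $s_k$ is rejected or $d(x_k)=\rho$, neither $f$ nor $d$ increases. Otherwise $d$ increases by at most $\min\{\rho,\|s_k\|\}$, and by (7), $f$ decreases by at least $\eta\kappa$ times this amount.

Since $f$ and $\Phi$ are continuous and monotone along the iterates, $f(x_k)$ and $\Phi(x_k)$ converge to their values at the limit point $x_*$. These values are equal, so $d(x_k)\to0$. Hence $x_k\to x_*$, and (7) applies to all large $k$.

Next, the lengths of the rejected steps have a lower bound $\lambda>0$. Otherwise, since no trial step is zero, $s_k\to0$ along an infinite sequence of rejections. Along it, the mean value theorem and (7) give, for large $k$ and some $\xi_k$ between $x_k$ and $x_k+s_k$,

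$$
1-\eta\ <\ 1-r_k\ =\ \frac{f(x_k+s_k)-\Psi_k(s_k)}{pred(s_k)}\ \le\ \frac{\|\nabla f(\xi_k)-g_k\|+\frac12M\|s_k\|}{\kappa}.
$$

This is impossible: $\xi_k$ and $x_k$ both tend to $x_*$, so the right side tends to zero.

Under either rule, a rejection therefore leaves $\delta_{k+1}\ge\alpha\|s_k\|/M\ge\alpha\lambda/M$. Acceptance never reduces the radius, so $\inf_k\delta_k>0$. By (7), every sufficiently late accepted step then lowers $f$ by at least a fixed positive amount. Since $f(x_k)$ converges, only finitely many steps are accepted, and the run stalls. □

For $S_k=D_k^p$ and $S_k=I$, compactness of $\mathcal L(x_0)$ already bounds $\{S_k\}$ and $\{S_k^{-1}D_k^p\}$. Thus both algorithms of [5], with rule (4), satisfy (6) for every $p\ge\frac12$ whenever $\mathcal L(x_0)$ is compact and $\{H_k\}$ is bounded. For $S_k=I$ the two rules coincide.

The exception in Theorem 4.1 is exact. A stalled run remains at a point that fails the test in Step 2.1, so it cannot satisfy (6).

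## 5. Examples and conclusions.

The statement in [5] neither excludes stalling nor asks that $\{S_k\}$ be bounded. The following examples satisfy all its hypotheses on $f$, $H_k$, and $S_k$. Both use $n=1$, $f(x)=x^2$, $H_k=0$, $p=\alpha=\eta=\frac12$, $\sigma_k=\sigma=\frac34$, $\epsilon<2$, and $s_k=c_k$ with $\beta=1$.

**EXAMPLE 5.1 (Rule (5) can stall).** Take $\mathcal B=[-3,3]$, $x_0=1$, $\delta_0=1$, and $S_k=D_k^{1/2}$. Then $D_0=4$ and $S_0=2$, and (2) reads $-2\le s\le\frac32$. The step $s_0=-2$ leaves $f$ unchanged and is rejected. Rule (5) returns $\delta_1=1$, so the same iteration repeats forever, with $\hat g_k=4$.

**EXAMPLE 5.2 (Rule (4) needs a bound on $S_k$).** Take $\mathcal B=\mathbb R$, so that $D_k=1$, and let $x_0=2$ and $\delta_0=1$.

- For even $k$, put $S_k=2x_k/\delta_k$. The step $s_k=-2x_k$ is rejected, and rule (4) halves the radius.
- For odd $k$, put $S_k=1$. The step $s_k=-\delta_k$ has $r_k=1-\delta_k/(2x_k)\ge\frac34$. It is accepted, and we keep the radius unchanged.

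By induction, $\delta_{2j}=2^{-j}$ and $x_{2j}=1+2^{-j}$. Hence $\hat g_k\to2$, although $|S_k^{-1}D_k^p|\le1$ for all $k$ and infinitely many steps are accepted.

Apart from the two corrections that these examples call for, Theorem 4.1 has the full generality of the theorem of Dennis and Vicente. It allows infinite bounds, any $p\ge\frac12$, any fraction of Cauchy decrease, and arbitrary enlargement of the radius after acceptance. It does not require $\nabla f$ to be Lipschitz continuous.
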